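\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{prf}{\begin{description}\item[(\textit{Proof})]}{\qed\end{description}}

\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cp}{\mathrm{copy}}
\newcommand{\tp}{\mathrm{tp}}

\title{On the Expressive Power of \L ukasiewicz \alc\ with GCIs\\
over Crisp Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

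\begin{document}
\maketitle

\begin{abstract}
Knowledge base satisfiability for \alc\ with General Concept Inclusions (GCIs) is undecidable under \L ukasiewicz Logic. We ask how far this can be strengthened when the TBox is fixed and the input is a crisp ABox over a finite signature, to which the TBox may add auxiliary symbols. The ABoxes consistent with a TBox form a co-recursively enumerable class closed under disjoint unions and inverse homomorphisms. We show that, on ABoxes whose graphs lie in a subgraph-closed class $\GG$, \emph{every} class with these three properties is defined by a TBox if and only if $\GG$ has effectively bounded expansion. This includes planar graphs and graphs of bounded degree. On any other $\GG$, not even acyclicity is definable. With no restriction on the graphs, every co-recursively enumerable problem is still polynomial-time Turing equivalent to consistency with some fixed TBox.
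\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{DLH} separate a terminology, the TBox, from the data, the ABox. In many applications the former is written once and the latter changes. A TBox is then a device for accepting or rejecting data, and one may ask which properties of the data it can test.

For fuzzy DLs with GCIs, much is known about a coarser question, that of decidability. In particular,
\emph{(i)} Cerami and Straccia~\cite{CS}, building on~\cite{BP}, prove that knowledge base satisfiability is undecidable for \L-\alc, that is, \alc\ under the \L ukasiewicz $t$-norm;
\emph{(ii)} \cite{BDP,BCP} extend undecidability to weaker languages, down to \L ukasiewicz $\mathcal{EL}$, and \cite{Vidal} proves non-axiomatizability for related modal logics; and
\emph{(iii)} \cite{GSW} recovers decidability by restricting the connectives.
In these negative results the TBox is part of the input.

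For classical \alc\ the power of a fixed TBox is understood. Its consistent ABoxes are those that map homomorphically to one finite structure~\cite{BCLW,LW}, so that consistency is in P or NP-complete~\cite{Bulatov,Zhuk}. With functional roles the dichotomy is lost unless $\mathrm P=\mathrm{NP}$, but the problem stays in NP~\cite{LW}. At the other extreme, existential rules express all recursively enumerable (r.e.) queries preserved by homomorphisms~\cite{RT}. Such rules can join any number of individuals, while \alc\ only relates an individual to its successors.

In this paper we locate \L-\alc\ between these extremes, for crisp ABoxes over a fixed signature and TBoxes with auxiliary symbols. On sufficiently sparse data it is as expressive as it could be: one TBox can define any co-r.e.\ class closed under disjoint unions and inverse homomorphisms. For instance, there is a TBox that is consistent with a planar digraph iff the digraph is acyclic. We also prove the matching lower bound. The subgraph-closed graph classes on which this holds are exactly those of \emph{effectively bounded expansion}, and on all others acyclicity is undefinable (Theorem~\ref{thm:main}). On arbitrary crisp data, consistency with a fixed TBox can have any co-r.e.\ complexity up to polynomial-time Turing equivalence (Theorem~\ref{thm:complexity}), and yet it cannot express a simple same-generation condition (Theorem~\ref{thm:sg}).

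Several ingredients are borrowed. Passing an exact truth degree along a role by a pair of GCIs is the device of~\cite{BP,CS}. Simulating stacks by piecewise affine maps is standard~\cite{KCG}. Bounded expansion and its connection with homomorphisms to finite structures are due to Ne\v set\v ril and Ossona de Mendez~\cite{NO1,NO3,Sparsity,NOfo}, and we need effective forms of their results in both directions. The new steps are the translations between a single fuzzy TBox and an infinite computable family of finite structures, and the characterization that results.

We first recall the logic, then prove the characterization, and finally turn to arbitrary data.

\section{The FDL \L-\alc}

\paragraph{Syntax.} \emph{Concepts} are formed from concept names $A$ and role names $R$ by the rule
\[
C\ ::=\ \top\mid\bot\mid A\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid\neg C\mid\exists R.C\mid\forall R.C\ .
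\]
A \emph{TBox} is a finite set of GCIs $\tuple{C_1\sqsubseteq C_2,n}$, and an \emph{ABox} is a finite set of assertions $\tuple{a{:}C,n}$ and $\tuple{(a,b){:}R,n}$. Here $n\in(0,1]$ is rational, and is omitted when $n=1$. A \emph{knowledge base} is a pair of a TBox and an ABox. We write $C_1\to C_2$ for $\neg C_1\sqcup C_2$.

\paragraph{Semantics.} On $[0,1]$ put
\[
x\otimes y=\max\{0,x+y-1\},\qquad x\oplus y=\min\{1,x+y\},\qquad x\Rightarrow y=\min\{1,1-x+y\}\ .
\]
These operations are continuous, and $z\otimes x\le y$ iff $z\le(x\Rightarrow y)$. An \emph{interpretation} $\I$ has a nonempty domain, interprets concept and role names by unary and binary $[0,1]$-valued functions, and interprets distinct individuals by distinct elements. The symbols $\top,\bot,\sqcap,\sqcup,\neg$ are read pointwise as $1,0,\otimes,\oplus,1-x$, and
\[
(\exists R.C)^\I(x)=\sup_y\,\{R^\I(x,y)\otimes C^\I(y)\},\qquad
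(\forall R.C)^\I(x)=\inf_y\,\{R^\I(x,y)\Rightarrow C^\I(y)\}\ .
\]
Thus $\forall R.C$ is equivalent to $\neg\exists R.\neg C$. An assertion holds if its value is at least $n$. A GCI holds if $(C_1^\I(x)\Rightarrow C_2^\I(x))\ge n$ for all $x$. An interpretation is \emph{witnessed} if the suprema and infima above are always attained. A concept or role is \emph{crisp} in $\I$ if it takes only the values $0$ and $1$.

\paragraph{Data.} A \emph{signature} $\Sigma$ is a finite set of concept and role names. A \emph{$\Sigma$-structure} is a set with an ordinary unary or binary relation for each of these names. We write $\B\to\B'$ if there is a homomorphism from $\B$ to $\B'$. A \emph{database} is a finite nonempty $\Sigma$-structure $\D$. We identify it with the ABox consisting of $a{:}\top$ for $a\in\D$, of $a{:}A$ for $a\in A^\D$, and of $(a,b){:}R$ for $(a,b)\in R^\D$. For a TBox $\T$, which may contain symbols outside $\Sigma$, let
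\[
\Con(\T):=\{\D\mid\D\text{ is a database and }\tuple{\T,\D}\text{ has a model}\}\ .
\]
By Lemma~\ref{lem:types} below, it makes no difference whether the model is required to be witnessed.

Graphs are finite, simple and undirected. The \emph{graph of $\D$} joins two distinct elements if some role relates them in some direction. Throughout, $\GG$ is a class of graphs closed under isomorphism and subgraphs, and $\D$ is \emph{over} $\GG$ if its graph is in $\GG$.

\section{Expressive Power of \L-\alc\ with GCIs}\label{sec:main}

Both directions of the proof pass through computable sequences of finite structures. We begin with the two notions that are to be related.

\begin{definition}[Admissible class]
A class $\CC$ of databases is \emph{admissible} if its complement is r.e., it is closed under disjoint unions, and $\D\to\D'\in\CC$ implies $\D\in\CC$. A TBox $\T$ \emph{defines $\CC$ on $\GG$} if $\CC$ and $\Con(\T)$ contain the same databases over $\GG$.
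\end{definition}

For $\Sigma=\{R\}$, an example is the class of \emph{acyclic} databases, those without a closed directed walk of positive length.

\begin{definition}[Bounded expansion]
A nonempty graph $H$ is an \emph{$r$-shallow topological minor} of $\GG$ if some member of $\GG$ arises from $H$ by replacing its edges with internally disjoint paths, each of length between $1$ and $r$. The class $\GG$ has \emph{effectively bounded expansion} if there is a computable function $f$ such that, for all $r\geq 1$, every such $H$ has a vertex of degree at most $f(r)$.
\end{definition}

This is one of the standard definitions of bounded expansion~\cite{Sparsity}, with the added requirement that $f$ be computable. For planar graphs, graphs of bounded degree and graphs of bounded treewidth, a constant $f$ suffices.

\paragraph{From a TBox to finite structures.} Fix $\T$ and $\Sigma$, and rewrite $\forall R.C$ as $\neg\exists R.\neg C$. We apply type elimination to real-valued types. Let $\cl$ consist of $\top$, the subconcepts of $\T$ and the concept names of $\Sigma$. For $t,t'\in[0,1]^{\cl}$ put
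\[
\rho_R(t,t'):=\min\{t'(C)\Rightarrow t(\exists R.C)\mid\exists R.C\in\cl\}\ ,
\]
where $\min\emptyset=1$. Call $t'$ a \emph{witness} for $t$ and $\exists R.C$ if $\rho_R(t,t')\otimes t'(C)\ge t(\exists R.C)$.

Let $\Theta_0$ be the set of those $t$ that respect $\top,\bot,\sqcap,\sqcup,\neg$ and satisfy $(t(C_1)\Rightarrow t(C_2))\ge n$ for each $\tuple{C_1\sqsubseteq C_2,n}\in\T$. Let $\Theta_{k+1}$ be the set of those $t\in\Theta_k$ that have a witness in $\Theta_k$ for each $\exists R.C\in\cl$, and let $\Theta:=\bigcap_k\Theta_k$. By induction, $\Theta_k$ is compact, and it is defined in $(\mathbb R,+,<,0,1)$ by a first-order formula computable from $k$.

We make $[0,1]^{\cl}$, and each of its subsets, into a $\Sigma$-structure. A concept name $A$ holds of $t$ iff $t(A)=1$. A role name $R$ holds of $(t,t')$ iff $\rho_R(t,t')=1$, that is, iff
\begin{equation}\label{eq:edge}
t'(C)\le t(\exists R.C)\quad\text{for all }\exists R.C\in\cl\ .
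\end{equation}
These relations are closed. In the next lemma, the equivalence of the first and last items is known~\cite{Hajek}.

\begin{lemma}\label{lem:types}
For a database $\D$ the following are equivalent: (a) $\tuple{\T,\D}$ has a model; (b) $\D\to\Theta$; (c) $\tuple{\T,\D}$ has a witnessed model.
\end{lemma}
\begin{prf}
Assume (a), and let $\I$ be a model. Put $\tp(x):=(C^\I(x))_{C\in\cl}$, and let $X\subseteq\Theta_0$ be the closure of the set of these vectors. Since $R^\I(x,y)\otimes C^\I(y)\le(\exists R.C)^\I(x)$ for all $C$, we have
\begin{equation}\label{eq:rho}
R^\I(x,y)\le\rho_R(\tp(x),\tp(y))\ .
\end{equation}
Given $t\in X$ and $\exists R.C\in\cl$, choose $x_i$ with $\tp(x_i)$ converging to $t$, and $y_i$ with $R^\I(x_i,y_i)\otimes C^\I(y_i)\ge(\exists R.C)^\I(x_i)-1/i$. A subsequence of $\tp(y_i)$ converges to some $t'\in X$, which is a witness by (\ref{eq:rho}) and continuity. By induction, $X\subseteq\Theta_k$ for all $k$. By (\ref{eq:rho}), $a\mapsto\tp(a^\I)$ is a homomorphism from $\D$ to $\Theta$.

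Assume (b), with homomorphism $h$. Each $t\in\Theta$ has a witness in $\Theta$ for each $\exists R.C\in\cl$, because its sets of witnesses in the $\Theta_k$ are nonempty, compact and decreasing. Take as domain the disjoint union of $\Theta$ and $\D$, and let $\tau$ be the identity on $\Theta$ and $h$ on $\D$. Put
\[
a^\I:=a,\qquad A^\I(x):=\tau(x)(A),\qquad R^\I(x,y):=\rho_R(\tau(x),\tau(y))\ ,
\]
with $A^\I:=0$ for $A\notin\cl$. Then $C^\I(x)=\tau(x)(C)$ for $C\in\cl$, by induction on $C$. In the step for $\exists R.C$, the definition of $\rho_R$ gives $\le$ and a witness gives $\ge$. So $\I$ is a model of $\tuple{\T,\D}$. Another induction shows that the value of any concept at $x$ is a continuous function of $\tau(x)$. As $\Theta$ is compact, all suprema and infima are attained. This proves (c), which implies (a).
\end{prf}

\begin{lemma}\label{lem:finite}
There is a computable sequence $\B_0,\B_1,\ldots$ of finite $\Sigma$-structures such that $\D\in\Con(\T)$ iff $\D\to\B_k$ for all $k$. In particular, $\Con(\T)$ is admissible.
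\end{lemma}
\begin{prf}
The elements of $\B_k$ are the closed dyadic cubes of side $2^{-k}$ that meet $\Theta_k$. A relation holds of some cubes if it holds of some points of $\Theta_k$ in those cubes. The theory of $(\mathbb R,+,<,0,1)$ is decidable, so $\B_k$ is computable from $k$. Sending each point to a cube that contains it shows that $\Theta\to\B_k$.

Conversely, let $h_k\colon\D\to\B_k$ for all $k$. Pass to a subsequence along which, for each $a\in\D$, the centres of the cubes $h_k(a)$ converge to a point $h(a)$. The sets $\Theta_k$ are closed and decreasing, so $h(a)\in\Theta$. The relations are closed and the cubes shrink, so $h$ is a homomorphism. Now apply Lemma~\ref{lem:types}.
\end{prf}

\paragraph{The lower bound.} We use two known facts. For every $\ell\ge1$ there is $g$ such that every graph with a $K_g$ minor has a cycle of length divisible by $\ell$~\cite[Theorem~2]{AK}. For every $g$ there is $d$ such that every graph of minimum degree greater than $d$ has a $K_g$ minor~\cite{Mader}. The second case below is an effective counterpart of the converses to the restricted duality theorem in~\cite{Sparsity,NOfo}; we prove it by counting orientations.

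\begin{lemma}\label{lem:lower}
If a TBox $\T$ defines the acyclic databases on $\GG$, then $\GG$ has effectively bounded expansion.
\end{lemma}
\begin{prf}
Let $\vec C_\ell$ be the directed cycle of length $\ell\ge1$. Note that $\vec C_{m\ell}\to\vec C_\ell$. Since $\vec C_\ell$ need not be over $\GG$, there are two cases.

Suppose that $\vec C_\ell\in\Con(\T)$ for some $\ell$. Then each $\vec C_{m\ell}$ is in $\Con(\T)$ without being acyclic, and hence is not over $\GG$. So no member of $\GG$ has a cycle of length divisible by $\ell$. By the two facts, the minors of members of $\GG$ have bounded minimum degree, and a constant $f$ suffices.

Suppose now that no $\vec C_\ell$ is in $\Con(\T)$. Given $r$, search for the first structure $\B=\B_k$ of Lemma~\ref{lem:finite} with $\vec C_{(2r)!}\not\to\B$. It has no closed directed walk of length between $1$ and $2r$. We claim that the computable function $f(r):=2|\B|^2$ is as required. Let $H$ be an $r$-shallow topological minor of $\GG$, with $n$ vertices and minimum degree $d$, and fix a corresponding subdivision $H'\in\GG$.

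For an acyclic orientation $O$ of $H$, direct each path of $H'$ as $O$ directs the edge it replaces. This is an acyclic database over $\GG$, so it has a homomorphism $h_O$ to $\B$. Suppose that $O$ and $O'$ direct an edge $uv$ in opposite ways, and that $h_O$ and $h_{O'}$ agree on $u$ and $v$. The two images of the path replacing $uv$ then form a closed directed walk of positive length at most $2r$, which is impossible. Thus $O$ is determined by the restriction of $h_O$ to $V(H)$, and $H$ has at most $|\B|^n$ acyclic orientations.

On the other hand, take a maximum cut $(U,W)$ of $H$ with $|W|\ge n/2$. Each $w\in W$ has at least $d/2$ neighbours in $U$. Fix a linear order of $U$, and choose independently for each $w\in W$ how many of these neighbours are to precede it. Every such choice is realized by a linear order of $V(H)$ extending that of $U$. Directing edges from earlier to later vertices turns distinct choices into distinct acyclic orientations. Therefore
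\[
(1+d/2)^{n/2}\le|\B|^n\ ,
\]
and so $d\le2|\B|^2$.
\end{prf}

\paragraph{Computing with truth degrees.} We now turn to the construction. For concepts $U,V,J,J'$ define
\[
\cp(R,U,V\mid J,J'):=\{\ J\sqcap U\sqsubseteq\forall R.(J'\to V),\quad J\sqcap\exists R.(J'\sqcap V)\sqsubseteq U\ \}\ .
\]
We omit $J,J'$ when both are $\top$. These axioms imply that
\begin{equation}\label{eq:copy}
U^\I(x)=V^\I(y)\quad\text{whenever}\quad R^\I(x,y)=J^\I(x)=J'^{\,\I}(y)=1\ .
\end{equation}
Conversely, (\ref{eq:copy}) implies the axioms if $R$, $J$ and $J'$ are crisp.

By McNaughton's theorem~\cite{McN}, if $\lambda$ is an affine function with integer coefficients of the values of some concept names, then $\max\{0,\min\{1,\lambda+1\}\}$ is the value of a quantifier-free concept. This value is $1$ iff $\lambda\ge0$. Minimum and maximum are expressible too. Hence any condition built from rational linear equations by ``and'' and ``or'' can be imposed on all elements by a GCI $\top\sqsubseteq C$.

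We encode an infinite binary sequence $\alpha$ by the number
\[
\code\alpha:=\sum_{i\ge0}2\alpha_i3^{-i-1}\ .
\]
The encoding is injective, $\code{0^\omega}=0$, $\code{1^\omega}=1$, and $3\code{b\alpha}=\code\alpha+2b$ for a bit $b$. A set $P$ of $m$-tuples of such sequences is \emph{effectively closed} if some Turing machine, given a tuple on $m$ one-way input tapes, halts exactly when the tuple is not in $P$.

\begin{lemma}\label{lem:closed}
Let $P$ be effectively closed and let $V_1,\ldots,V_m$ be distinct concept names. There is a TBox $\T_P$, whose GCIs have degree $1$ and whose other symbols are fresh, such that:
\begin{enumerate}
\item for each element $x$ of a witnessed model $\I$ of $\T_P$ there is $p\in P$ with $V_j^\I(x)=\code{p_j}$ for all $j$;
\item for each nonempty set $\Delta$ and each map $p\colon\Delta\to P$, there is a model $\I$ of $\T_P$ with domain $\Delta\times\mathbb N$ in which $V_j^\I(a,n)=\code{p(a)_j}$ for all $a,n,j$.
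\end{enumerate}
\end{lemma}
\begin{prf}
Consider deterministic machines with a finite control and $m+2$ stacks, each holding an infinite binary sequence. In a given state the machine halts, or pushes a given bit on a given stack and moves to a given state, or pops a given stack and moves to a state that depends on the popped bit. Initially the first $m$ stacks hold the input. The last two hold $0^\omega$ and serve as a work tape.

Let $M$ be the following machine. In round $n$ it pops one bit from each input stack and records it. It then simulates $n$ steps of the Turing machine for $P$ on the recorded bits, and halts if that machine does. So $M$ never pushes on an input stack, it runs forever iff its input is in $P$, and in that case it pops each input stack infinitely often.

Identify the states with distinct rationals in $[0,1]$, the initial state being $0$. For $y,y'\in[0,1]^{m+3}$, indexed from $0$, write $y\vdash y'$ if for some stack $j$ and bit $b$ either
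\begin{itemize}
\item state $y_0$ pushes $b$ on stack $j$ and moves to $y'_0$, and $3y'_j=y_j+2b$; or
\item state $y_0$ pops stack $j$ and on bit $b$ moves to $y'_0$, and $3y_j=y'_j+2b$;
\end{itemize}
and in both cases $y'_i=y_i$ for $i\ne0,j$. Let $C_M$ be a concept in fresh names $Y_j,Y'_j$, $0\le j\le m+2$, that has value $1$ exactly when their values satisfy $y\vdash y'$. With fresh roles $R_0,R_1$, let $\T_P$ consist of
\[
\begin{array}{ll}
\top\sqsubseteq C_M,\quad\top\sqsubseteq\exists R_0.\top,\quad\top\sqsubseteq\exists R_1.\top,&\\
\cp(R_0,V_j,Y_j)&\text{for }1\le j\le m,\\
\cp(R_0,\bot,Y_j)&\text{for }j\in\{0,m+1,m+2\},\\
\cp(R_1,Y'_j,Y_j)&\text{for }0\le j\le m+2\ .
\end{array}
\]

For item 1, start from $x$ and follow one $R_0$-edge and then infinitely many $R_1$-edges, all of degree $1$. They exist because $\I$ is witnessed. The values of the $Y_j$ give an infinite $\vdash$-path that starts at $(0,V_1^\I(x),\ldots,V_m^\I(x),0,0)$. For $1\le j\le m$, let $p_j$ list the bits $b$ used in the pops of stack $j$ along this path, padded with zeros if there are finitely many.

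By induction, the path visits the same states as the run of $M$ on $p$, and its last two coordinates encode the work stacks. Indeed, at a pop of an input stack the bits agree by the choice of $p$. At a pop of a work stack they agree because $b=0$ forces $y_j\le1/3$ and $b=1$ forces $y_j\ge2/3$. So the run is infinite, $p\in P$, and each input stack is popped infinitely often. The first $n$ pops of stack $j$ give
\[
0\le V_j^\I(x)-\sum_{i<n}2(p_j)_i3^{-i-1}\le3^{-n}\ ,
\]
and therefore $V_j^\I(x)=\code{p_j}$.

For item 2, let the $Y_j$ and the $Y'_j$ at $(a,n)$ encode configurations $n$ and $n+1$ of the run of $M$ on $p(a)$. Let $R_0$ and $R_1$ be the crisp roles that link $(a,n)$ to $(a,0)$ and to $(a,n+1)$, respectively. All axioms hold by construction and (\ref{eq:copy}).
\end{prf}

\paragraph{From finite structures to a TBox.} By Lemma~\ref{lem:closed}, one truth degree can store the image of an individual in infinitely many finite structures at once. The difficulty is to check a role assertion. This involves two individuals, and by (\ref{eq:edge}) only finitely many comparisons pass between them. So one of the two must hold a copy of the other's value, and each individual has room for only boundedly many copies.

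A \emph{star colouring} of a graph provides such an arrangement. It is a proper colouring in which, for each edge $ab$, either $b$ is the only neighbour of $a$ with the colour of $b$, or $a$ is the only neighbour of $b$ with the colour of $a$.

\begin{lemma}\label{lem:sim}
Let $\B_0,\B_1,\ldots$ be a computable sequence of finite $\Sigma$-structures and let $c\ge1$. There is a TBox $\T$, whose GCIs have degree $1$, such that:
\begin{enumerate}
\item if $\D\in\Con(\T)$, then $\D\to\B_k$ for all $k$;
\item the converse holds if the graph of $\D$ has a star colouring with $c$ colours.
\end{enumerate}
The concept names of $\Sigma$ are crisp in all witnessed models of $\T$.
\end{lemma}
\begin{prf}
If some $\B_k$ is empty, take $\{\top\sqsubseteq\bot\}$. Otherwise let $\B:=\prod_k\B_k$, so that $\D\to\B$ iff $\D\to\B_k$ for all $k$. Write a point $z\in\B$ as the binary sequence whose $k$-th block has length $|\B_k|$ and contains a single $1$, marking the $k$-th coordinate of $z$.

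Take fresh concept names $Z_i$, $K_i$ and $E_{R,i,j}$, for $1\le i,j\le c$ and roles $R\in\Sigma$. Call the $K_i$, the $E_{R,i,j}$ and the concept names of $\Sigma$ \emph{flags}. Let $P$ consist of the tuples of sequences, indexed by the $Z_i$ and the flags, such that:
\begin{itemize}
\item each flag is $0^\omega$ or $1^\omega$, and is called \emph{set} in the latter case;
\item exactly one $K_i$ is set, and each $Z_i$ represents a point $z_i\in\B$;
\item if $K_i$ and $A\in\Sigma$ are set, then $z_i\in A^\B$;
\item if $E_{R,i,j}$ is set, then $(z_i,z_j)\in R^\B$.
\end{itemize}
Any violation can be recognized from finite prefixes, so $P$ is effectively closed. Let $\T$ be $\T_P$ together with the following axioms for all $R\in\Sigma$ and all $i,j$, where $E$ stands for $E_{R,i,j}$:
\begin{align}
&\cp(R,Z_j,Z_j\mid K_i\sqcap E,\ K_j)\ ,\label{ax1}\\
&\cp(R,Z_i,Z_i\mid K_i\sqcap\neg E,\ K_j)\ ,\label{ax2}\\
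&K_i\sqcap\neg E\sqsubseteq\forall R.(K_j\to E)\ .\label{ax3}
\end{align}

In a witnessed model of $\T$, Lemma~\ref{lem:closed} makes all flags crisp and assigns to each element $x$ points $z_1(x),\ldots,z_c(x)\in\B$. For item 1, take a witnessed model of $\tuple{\T,\D}$ and put $h(a):=z_i(a)$, where $K_i$ is set at $a$. This map preserves concept names. Let $(a,b)\in R^\D$, with $K_i$ set at $a$ and $K_j$ set at $b$. If $E$ is set at $a$, then (\ref{ax1}) gives
\[
(h(a),h(b))=(z_i(a),z_j(a))\in R^\B\ .
\]
Otherwise $E$ is set at $b$ by (\ref{ax3}), and (\ref{ax2}) gives
\[
(h(a),h(b))=(z_i(b),z_j(b))\in R^\B\ .
\]
So $h$ is a homomorphism to $\B$.

For item 2, fix $h\colon\D\to\B$ and a star colouring. Say that $a$ \emph{sees} colour $j$ if exactly one vertex $w$ among $a$ and its neighbours has colour $j$. In that case put $z_j(a):=h(w)$, and otherwise put $z_j(a):=h(a)$. Every $a$ sees its own colour $i$, and $z_i(a)=h(a)$. At $a$, set $K_i$ iff $a$ has colour $i$, set $A\in\Sigma$ iff $a\in A^\D$, and set $E_{R,i,j}$ iff $a$ sees both $i$ and $j$ and $(z_i(a),z_j(a))\in R^\B$.

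This defines a map from $\D$ to $P$. Take the model of $\T_P$ that Lemma~\ref{lem:closed} gives for it. Interpret $a$ by $(a,0)$, and each $R\in\Sigma$ by the crisp copy of $R^\D$ on these elements. It remains to check (\ref{ax1})--(\ref{ax3}) for a pair $(a,b)\in R^\D$ with colours $i$ and $j$.

If $a$ sees $j$, as it does when $a=b$, then $z_j(a)=h(b)=z_j(b)$ and $E$ is set at $a$. If $a$ does not see $j$, then $E$ is not set at $a$, and $b$ sees $i$ because the colouring is a star colouring. Then $z_i(b)=h(a)=z_i(a)$ and $E$ is set at $b$. In both cases the axioms hold.
\end{prf}

\paragraph{Sparse data.} A graph has \emph{tree-depth} at most $p$ if there is a rooted forest on its vertices, with at most $p$ levels, such that every edge joins a vertex to one of its ancestors. We use the following theorem of~\cite{NO1}; explicit bounds, which give computability, are in~\cite[Chapter~7]{Sparsity} and~\cite{Zhu,GKRSS}.
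\begin{quote}
If $\GG$ has effectively bounded expansion, there is a computable function $c$ such that, for every $p$, each member of $\GG$ has a colouring with $c(p)$ colours in which any $i\le p$ colour classes induce a subgraph of tree-depth at most $i$.
\end{quote}
For $p=2$ this is a star colouring. The next lemma is the restricted duality theorem of~\cite{NO3,Sparsity}. We go through its proof to make sure that it is effective.

\begin{lemma}\label{lem:dual}
Let $\GG$ have effectively bounded expansion. From a connected database $\F$ one can compute a finite $\Sigma$-structure $\B_\F$ such that $\F\not\to\B_\F$, and $\D\to\B_\F$ for each $\D$ over $\GG$ with $\F\not\to\D$.
\end{lemma}
\begin{prf}
Let $p:=|\F|$. Put $t_1:=2^{2p|\Sigma|}$, $t_{s+1}:=t_12^{t_s}$ and $m:=p\,t_p^{\,p}$. We first show that a finite structure whose graph has tree-depth at most $p$ has an endomorphism with at most $m$ values.

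Fix a forest as above. The \emph{label} of a vertex records its concept names, its loops, and the roles that relate it, in either direction, to its ancestor on each level. There are at most $t_1$ labels on each level. The \emph{kind} of a vertex is its label together with the set of kinds of its children. There are at most $t_p$ kinds on each level. Keep one root of each kind that occurs and, recursively, one child of each kind that occurs below each kept vertex. At most $m$ vertices are kept. Map each root to the kept root of its kind, and each child of a vertex $u$ to the kept child, of the same kind, of the image of $u$. This map preserves levels, parents and labels, so it is an endomorphism.

Now let $\D$ be over $\GG$, and colour it with $c:=c(p)$ colours as in the quoted theorem. For a set $I$ of at most $p$ colours, let $g_I$ be such an endomorphism of the substructure induced by these colours. Identify $u$ and $v$ if they have the same colour and $g_I(u)=g_I(v)$ for all $I$ that contain this colour. Let $\D'$ be the quotient, in which a relation holds of classes if it holds of some representatives. Then $\D\to\D'$ and $|\D'|\le N:=c\,m^{2^c}$.

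If $\F\to\D'$, the image of $\F$ uses a set $I$ of at most $p$ colours. On the classes with these colours, $[u]\mapsto g_I(u)$ is a well-defined homomorphism to $\D$. So $\F\not\to\D$ implies $\F\not\to\D'$.

Let $\B_\F$ be the disjoint union, over isomorphism types, of all $\Sigma$-structures with at most $N$ elements to which $\F$ does not map. It is computable from $\F$, and $\F\not\to\B_\F$ since $\F$ is connected. If $\F\not\to\D$, then $\D\to\D'\to\B_\F$.
\end{prf}

An admissible class is described by an r.e.\ list of forbidden connected patterns. On sparse data, Lemma~\ref{lem:dual} certifies the absence of each pattern by a map to a finite structure, and Lemma~\ref{lem:sim} checks all these maps together. This gives the main result.

\begin{theorem}\label{thm:main}
For a subgraph-closed class of graphs $\GG$ the following are equivalent:
\begin{enumerate}
\item $\GG$ has effectively bounded expansion;
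\item every admissible class, over every signature, is defined on $\GG$ by an \L-\alc\ TBox;
\item the class of acyclic databases is defined on $\GG$ by an \L-\alc\ TBox.
\end{enumerate}
In item 2, GCIs of degree $1$ suffice. Conversely, $\Con(\T)$ is admissible for every TBox $\T$.
\end{theorem}
\begin{prf}
Item 2 implies item 3, and item 3 implies item 1 by Lemma~\ref{lem:lower}. The last sentence is part of Lemma~\ref{lem:finite}.

Assume item 1 and let $\CC$ be admissible. If $\CC$ contains all databases, let each $\B_k$ be a single point of which all relations hold. Otherwise there is a connected database outside $\CC$, by closure under disjoint unions. Let $\F_0,\F_1,\ldots$ be a computable enumeration of all of these, and let $\B_k:=\B_{\F_k}$.

Let $\D$ be over $\GG$. If $\D\in\CC$, then no $\F_k$ maps to $\D$, and so $\D\to\B_k$ for all $k$. If $\D\notin\CC$, then some component of $\D$ is an $\F_k$, and so $\D\not\to\B_k$. The graph of $\D$ has a star colouring with $c(2)$ colours. Hence the TBox that Lemma~\ref{lem:sim} gives for $(\B_k)$ and $c(2)$ defines $\CC$ on $\GG$.
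\end{prf}

The same holds for instance queries. Let $q$ assign to each database a set of its elements. Call $q$ \emph{admissible} if the relation $a\in q(\D)$ is r.e., is preserved by homomorphisms, and implies $a\in q(\D_a)$ for the connected component $\D_a$ of $a$.

\begin{corollary}
Let $\GG$ have effectively bounded expansion and let $q$ be admissible. There are a TBox $\T$ and a concept $Q$ such that, for all $\D$ over $\GG$ and $a\in\D$, we have $a\in q(\D)$ iff every witnessed model of $\tuple{\T,\D}$ satisfies $a{:}Q$.
\end{corollary}
\begin{prf}
Add a concept name $A$ to $\Sigma$. The databases in which no element of $A$ is an answer to $q$ on the $\Sigma$-reduct form an admissible class. Let $\T$ be the TBox constructed for it above, and put $Q:=\neg A$. Since $A$ is crisp in witnessed models of $\T$, the assertion $a{:}Q$ is entailed iff $\D\cup\{a{:}A\}\notin\Con(\T)$, that is, iff $a\in q(\D)$.
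\end{prf}

The lower bound depends on the continuity of the \L ukasiewicz connectives. Suppose that we add the G\"odel negation, with ${\sim}0=1$ and ${\sim}x=0$ for $x>0$. Then the axioms ${\sim}A\sqsubseteq\bot$, $A\sqsubseteq\neg A$ and $(\exists R.A)\sqcup(\exists R.A)\sqsubseteq A$ say that $A$ lies in $(0,1/2]$ and is at least halved along each edge of the data. They define acyclicity on all graphs.

\section{\L-\alc\ with GCIs over Arbitrary Data}

We now drop the restriction on the graphs. By Theorem~\ref{thm:main}, some admissible classes are no longer definable. Nevertheless, every co-r.e.\ complexity occurs. For constraint satisfaction over arbitrary infinite structures, a result of this kind is in~\cite{BG}.

\begin{theorem}\label{thm:complexity}
Let $\Sigma=\{R,A_0,A_1,A_\#\}$. For every co-r.e.\ language $L\subseteq\{0,1\}^*$ there is a TBox $\T_L$ such that $\Con(\T_L)$ and $L$ are polynomial-time Turing equivalent. More precisely:
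\begin{enumerate}
\item the directed path whose labels spell $\#w\#$ is in $\Con(\T_L)$ iff $w\in L$;
\item given any database $\D$, one can in polynomial time either conclude that $\D\notin\Con(\T_L)$, or list words that all lie in $L$ iff $\D\in\Con(\T_L)$.
\end{enumerate}
\end{theorem}
\begin{prf}
Let $\Omega$ be the set of sequences $y\in\{0,1,\#,\square\}^{\mathbb Z}$ with no factor $\#w\#$ such that $w\in\{0,1\}^*\setminus L$. Let $\sigma$ be the shift, $(\sigma y)_i=y_{i+1}$. Put $R^\Omega:=\{(y,\sigma y)\mid y\in\Omega\}$ and $A_s^\Omega:=\{y\in\Omega\mid y_0=s\}$.

Write $y$ in binary by listing $y_0,y_1,y_{-1},\ldots$ with two bits each. Let $P$ consist of the tuples, indexed by concept names $V,W,A_0,A_1,A_\#$, in which $V$ represents some $y\in\Omega$, $W$ represents $\sigma y$, and $A_s$ is $1^\omega$ if $y_0=s$ and $0^\omega$ otherwise. As $L$ is co-r.e., $P$ is effectively closed. Put
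\[
\T_L:=\T_P\cup\cp(R,W,V)\ .
\]
By Lemma~\ref{lem:closed} and (\ref{eq:copy}), the values of $V$ in a witnessed model of $\tuple{\T_L,\D}$ give a homomorphism $\D\to\Omega$. Conversely, such a homomorphism gives a map from $\D$ to $P$, and hence a model as in Lemma~\ref{lem:sim}. So $\D\in\Con(\T_L)$ iff $\D\to\Omega$. Item 1 follows by padding $\#w\#$ with $\square$ on both sides.

For item 2, treat the components separately, so that $\D$ is connected, with $n$ elements. Choose a root and a spanning tree of role assertions. Define $\pi\colon\D\to\mathbb Z$ to be $0$ at the root and to satisfy $\pi(b)=\pi(a)+1$ for each assertion $(a,b){:}R$ of the tree. Let $g\ge0$ generate the subgroup of $\mathbb Z$ spanned by the numbers $\pi(a)+1-\pi(b)$ for $(a,b)\in R^\D$. Then $g\le2n$.

Since $\sigma$ is a bijection of $\Omega$, the homomorphisms to $\Omega$ are exactly the maps $a\mapsto\sigma^{\pi(a)}y$ where $y\in\Omega$, $\sigma^gy=y$, and $y_{\pi(a)}=s$ whenever $a\in A_s^\D$. So each $a\in A_s^\D$ prescribes the letter $s$ at all positions in $\pi(a)+g\mathbb Z$. If two prescriptions conflict, then $\D\notin\Con(\T_L)$.

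Otherwise let $y^*$ have the prescribed letters, and $\square$ elsewhere. Each factor $\#w\#$ of $y^*$ with $w\in\{0,1\}^*$ occurs in every sequence that obeys the prescriptions. Thus $\D\to\Omega$ iff $y^*\in\Omega$, that is, iff all these $w$ are in $L$. Either $y^*$ has period $g$ with $0<g\le2n$, or it is blank outside $[-n,n]$. So the words $w$ can be listed in polynomial time.
\end{prf}

In particular, consistency with a fixed TBox can be undecidable on labelled paths, and it can be complete for coNP, PSPACE or EXPTIME. By Ladner's theorem~\cite{Ladner} it can also be NP-intermediate, if $\mathrm P\ne\mathrm{NP}$.

It remains to ask whether the colouring in Lemma~\ref{lem:sim} is needed, or whether Lemma~\ref{lem:finite} has a converse on all databases. Let $\Sigma=\{R,S,A\}$, and say that an element has \emph{generation} $n\ge1$ if a directed $S$-walk of length $n$ leads from it to an element of $A$. Let $\mathbf{SG}$ be the class of databases in which the two ends of an $R$-edge never have a generation in common. A graph is \emph{$2$-degenerate} if each nonempty subgraph has a vertex of degree at most $2$. The last part of the following proof is the classical Ramsey argument for unbounded order dimension~\cite{DM}.

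\begin{theorem}\label{thm:sg}
There is a computable sequence of finite structures $\B_1,\B_2,\ldots$ such that $\D\in\mathbf{SG}$ iff $\D\to\B_n$ for all $n$. However, no \L-\alc\ TBox defines $\mathbf{SG}$ on the $2$-degenerate graphs.
\end{theorem}
\begin{prf}
Let the elements of $\B_n$ be the subsets of $\{0,\ldots,n\}$. Let $A$ hold of $u$ iff $0\in u$, let $S$ hold of $(u,v)$ iff $i+1\in u$ for all $i\in v$ with $i<n$, and let $R$ hold of $(u,v)$ iff $n\notin u\cap v$. For $a\in\D$, let $h_0(a)$ be the set of lengths at most $n$ of $S$-walks from $a$ to $A$. If no $R$-edge has generation $n$ at both ends, then $h_0$ is a homomorphism to $\B_n$. Otherwise there is none, because every homomorphism $h$ satisfies $h(a)\supseteq h_0(a)$. This proves the first claim.

Suppose that $\T$ defines $\mathbf{SG}$ on the $2$-degenerate graphs, and let $\cl$ and $\Theta$ be as in Section~\ref{sec:main}. Take $N$ such that every colouring of the edges of $K_N$ with $2^{|\cl|}$ colours has a monochromatic triangle. Let $\D$ have elements $v_1,\ldots,v_N$ and $e_{ij}$ for $i<j$, with $R$-edges from $e_{ij}$ to $v_i$ and $v_j$. Attach separate $S$-paths, each ending in an element of $A$, so that $v_i$ has only generation $i$ and $e_{ij}$ has exactly the generations in $\{1,\ldots,N\}\setminus\{i,j\}$. Then $\D\in\mathbf{SG}$ and its graph is $2$-degenerate. So there is a homomorphism $h\colon\D\to\Theta$.

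Colour the pair $i<j$ by $\{C\in\cl\mid h(v_i)(C)\le h(v_j)(C)\}$, and let $i<k<j$ be a monochromatic triangle. For each $C\in\cl$, the value $h(v_k)(C)$ lies between $h(v_i)(C)$ and $h(v_j)(C)$. By (\ref{eq:edge}), for all $\exists R.C\in\cl$,
\[
h(v_k)(C)\le\max\{h(v_i)(C),h(v_j)(C)\}\le h(e_{ij})(\exists R.C)\ .
\]
Hence $R$ holds of $(h(e_{ij}),h(v_k))$ in $\Theta$. Let $\F$ consist of $e_{ij}$, $v_k$, their $S$-paths of length $k$, and an $R$-edge from $e_{ij}$ to $v_k$. Then $\F\to\Theta$, so $\F\in\Con(\T)$ by Lemma~\ref{lem:types}. But the graph of $\F$ is a path and $\F\notin\mathbf{SG}$, a contradiction.
\end{prf}

\end{document}
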